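\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\Prob{{\mathrm{Prob}}}
\def\Tr{{\mathrm{Tr}}}
\def\mfe{{\mathfrak{e}}}
\def\mfn{{\mathfrak{n}}}
\def\qed{\hfill$\Box$\par}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1$^o$.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\title{Disaggregating regular norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski proved that a norm aggregated from $K$ Euclidean seminorms (an {\sl ellitopic} norm) is regular with parameter $O(\ln K)$. We ask the converse question: how many Euclidean seminorms must be aggregated to recover a given regular norm within a constant factor? For $\varkappa$-smooth norms on $\bR^n$, $\ln n\leq\varkappa\leq n$, the worst-case answer is $\exp\{\Theta(\sqrt{\varkappa n})\}$, and we find the optimal tradeoff between $K$ and distortion. For the spectral norm of $n\times n$ matrices and superpolynomial $K$, the best distortion is $(1+o(1))\sqrt{1+n/\ln^2K}$. We also determine the best distortion, up to absolute constant factors, for every unitarily invariant norm.
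\end{abstract}

\section{Introduction}
A norm is {\sl regular} \cite{JN08} when it is close to a norm whose square has a gradient with moderate Lipschitz constant. Such norms share with the Euclidean one its large deviation bounds and its good proximal setups. Juditsky and Nemirovski \cite{JN22} produce many of them by {\sl aggregation}. One takes $K$ positive semidefinite quadratic forms, combines them by an arbitrary monotone convex homogeneous function $\theta$, extracts the square root and, if desired, passes to a factor-norm. The resulting {\sl ellitopic} norm is regular with parameter $O(1)\ln(K+1)$, whatever $\theta$ is. (Throughout, $O(1)$ denotes a positive absolute constant.)

Our goal is to find out {\sl to what extent regularity is explained by aggregation}. Any norm on $\bR^n$ is within factor 2 of an ellitopic one with $K=e^{O(n)}$, and for $\|\cdot\|_1$ this cannot be improved, because this norm is far from regular. When this obstruction is absent, how small can $K$ be? The answers are as follows.
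\begin{enumerate}
\item Regularity always helps: for a $\varkappa$-smooth norm on $\bR^n$, it suffices to take $\ln K=O(1)\sqrt{\varkappa n}$. This is optimal for $\ln n\leq\varkappa\leq n$.
\item For the spectral norm of $n\times n$ matrices, $\ln K$ of order $\sqrt n$ is necessary and sufficient, and the optimal distortion has exact asymptotics. With $\theta=\max$ and no factorization, one needs $\ln K$ of order $n$.
\item For each unitarily invariant norm the answer is given by an explicit formula. For instance, the Schatten 4-norm is 3-smooth, yet requires $\ln K$ of order $n^{1/3}$.
\end{enumerate}

Two lines of earlier work are close to ours. The first concerns embeddings into spaces with unconditional bases. Gordon and Lewis \cite{GL74} and Pisier \cite{Pis78} showed that Schatten classes are far from such spaces, and Pisier's comparison of a random rank one matrix with a matrix having independent entries is the starting point of our lower bounds for matrix norms. Figiel, Johnson and Schechtman \cite{FJS91} constructed $n$-dimensional spaces which embed well into a space with unconditional basis only if its dimension is exponential in $n$. Our upper bounds show that this never happens to a regular space.

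The second line is approximation of convex bodies by polytopes and their projections. Barvinok \cite{Bar14} approximates any symmetric body by a polytope with $K$ vertices within $\sqrt{n/\ln K}$, up to a logarithmic factor. For general bodies, projections do not do essentially better \cite{LRT14}. Barvinok and Veomett \cite{BV08} use type 2 as an obstruction to approximation, and Fawzi \cite{Faw18} proves an $e^{c\sqrt n}$ lower bound for polyhedral approximations of the semidefinite cone. Polyhedral lower bounds do not carry over to our setting, where $\theta$ is arbitrary. Our constructions exploit this freedom through the idea behind Raz's $O(\sqrt n)$-bit protocol for the ``vector in subspace'' problem \cite{Raz99,KR11}: a vector is replaced with a weakly correlated member of a random list. We are not aware of earlier subexponential upper bounds in items 1 and 2.

Section \ref{sec:main} states the problem and the three theorems. Section \ref{sec:ill} specializes them to spectratopes and to standard matrix norms. The appendix contains the proofs.

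\section{Problem statement and main results}\label{sec:main}
\subsection{Regular and ellitopic norms}
We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{2,2}$ for the spectral norm. A quadratic form is identified with its matrix.

As in \cite{JN22}, a norm $\mfn$ on $\bR^n$ is {\sl $\varkappa$-smooth} if $\Phi=\mfn^2$ is continuously differentiable and
\begin{equation}\label{smooth}
\Phi(x+h)\leq\Phi(x)+h^T\nabla\Phi(x)+\varkappa\Phi(h)\quad\forall x,h.
\end{equation}
A norm $\|\cdot\|$ is {\sl $(\varkappa,\varsigma)$-regular} if $\varsigma^{-1}\mfn\leq\|\cdot\|\leq\varsigma\mfn$ for some $\varkappa$-smooth $\mfn$. Recall that $\|\cdot\|_r$, $2\leq r<\infty$, is $(r-1)$-smooth \cite{JN08}.

Call $\theta:\bR^K_+\to\bR$ an {\sl aggregating function} if it is convex, continuous, monotone, homogeneous of degree 1, and positive outside the origin. A norm $\mfe$ on $\bR^n$ is {\sl $K$-ellitopic} \cite{JN20,JN22} if
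\begin{equation}\label{ell}
\mfe(x)=\min_y\left\{\theta^{1/2}(T[y]):Py=x\right\},\qquad T[y]=[y^TT_1y;\dots;y^TT_Ky],
\end{equation}
where $\theta$ is an aggregating function, $T_k\succeq0$, $\sum_kT_k\succ0$, and $P$ is a linear map onto $\bR^n$. The norm is {\sl basic} when $P=I$. The quantity we study is the {\sl ellitopic distortion}
\[
D_K(\|\cdot\|)=\inf\{D:\ \mfe\leq\|\cdot\|\leq D\mfe\ \hbox{ for some $K$-ellitopic norm $\mfe$}\},
\]
which is nonincreasing in $K$.

\subsection{Main results}
Below, $c_0,c_1,c_2$ are suitable positive absolute constants, and $n\geq2$. Our first result is a converse to \cite[Theorem 3.1(i)]{JN22}.

\begin{theorem}\label{thm1} Let $n^{c_0}\leq K\leq e^n$ and $\varkappa\geq1$.

{\rm(i)} Every $(\varkappa,\varsigma)$-regular norm on $\bR^n$ satisfies
\[
D_K^2\leq1+c_1\,\frac{n\min[\varsigma^4\varkappa,\ln K]}{\ln^2K}.
\]

{\rm(ii)} There exists a $\varkappa$-smooth norm on $\bR^n$ with
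\[
D_K^2\geq c_2\,n^{-120/\varkappa}\,\frac{n\min[\varkappa,\ln K]}{\ln^2K}.
\]
\end{theorem}
For $\varkappa\geq\ln n$, the factor $n^{-120/\varkappa}$ is bounded below by an absolute constant. Hence for $\ln n\leq\varkappa\leq n$ and large $n$, the smallest $K$ such that all $\varkappa$-smooth norms on $\bR^n$ have $D_K\leq2$ is $\exp\{\Theta(\sqrt{\varkappa n})\}$. For $\varkappa=o(\ln n)$ our bounds do not match: when $\varkappa$ is fixed, they only place the exponent of $n$ in $\ln K$ between $1/2-60/\varkappa$ and $1/2$.

The spectral norm on $\bR^{n\times n}$ is $(O(1)\ln n,O(1))$-regular, so Theorem \ref{thm1} yields constant distortion at $\ln K=O(1)n\sqrt{\ln n}$. Much more is true.

\begin{theorem}\label{thm2} {\rm(i)} For every $p\geq1$, the norm
\[
\left(|X|^2+p(p+2)\|X\|_{2,2}^2\right)^{1/2}
\]
on $\bR^{n\times n}$ is basic $K$-ellitopic with some $K\leq(2np)^{c_0}e^p$.

{\rm(ii)} When $n\to\infty$ and $\ln K/\ln n\to\infty$, the spectral norm on $\bR^{n\times n}$ satisfies
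\[
D_K=(1+o(1))\sqrt{1+\frac{n}{\ln^2K}}.
\]
\end{theorem}

Finally, let $\|\cdot\|$ be a unitarily invariant norm on $\bR^{n\times n}$, that is, $\|UXV^T\|=\|X\|$ for all orthogonal $U,V$. Put
\[
\Gamma(p)=\max_{Y\neq0}\frac{|Y|}{\|Y\|}\cdot\max_X\left\{\|X\|:\ |X|\leq p^{-1/2},\ \|X\|_{2,2}\leq p^{-1}\right\}.
\]
\begin{theorem}\label{thm3} For every unitarily invariant norm on $\bR^{n\times n}$ and every $K\geq n^{c_0}$,
\[
c_2\max[1,\Gamma(\ln K)]\leq D_K\leq c_1\max[1,\Gamma(\ln K)].
\]
\end{theorem}

\paragraph{Remark.} The lower bounds allow factor-norms and matrices $T_k$ of any size and rank. The upper bounds are attained by basic norms with rank one $T_k$, so they provide embeddings into $\bR^K$ equipped with the absolute norm $\theta^{1/2}(z_1^2,\dots,z_K^2)$. The proof of Theorem \ref{thm1}(i) uses only the Gaussian type 2 constant $T$ of the norm, and $T^2$ may replace $\varsigma^4\varkappa$. Thus {\sl every $n$-dimensional normed space embeds with distortion 2 into a space with 1-unconditional basis of dimension $\exp\{O(1)T\sqrt n\}$.} Note that $K$ counts quadratic forms only; we make no claim about the cost of computing $\theta$.

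\section{Illustration: spectratopes and standard matrix norms}\label{sec:ill}
\paragraph{Spectratopes.} A {\sl spectratopic} norm with $L$ blocks of size at most $d$ \cite{JN20,JN22} is a factor-norm of a norm
\[
\theta^{1/2}\left(\|S_1[y]\|_{2,2}^2,\dots,\|S_L[y]\|_{2,2}^2\right),
\]
where $S_i[y]$ are symmetric matrices of size at most $d$ depending linearly on $y$. The next statement gives the price of converting such a norm into an ellitopic one.

\begin{corollary}\label{cor1} For $p\geq1$, every such norm satisfies $D_K^2\leq1+d/p^2$ with some $K\leq L(2dp)^{c_0}e^p$. In particular, $K=L\exp\{O(1)\sqrt d\}$ gives distortion at most 2. The order $\sqrt d$ of the exponent cannot be reduced, already for $L=1$.
\end{corollary}

\paragraph{Schatten and Ky Fan norms.} For $1\leq p\leq n$, direct computation gives the following values, up to absolute constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.3}
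\begin{tabular}{|l|c|c|}\hline
norm on $\bR^{n\times n}$&$\Gamma(p)$&$p=\ln K$ at which $\Gamma(p)\asymp1$\\\hline
Schatten, $2\leq r\leq\infty$&$n^{1/2-1/r}p^{1/r-1}$&$n^{(r-2)/(2r-2)}$\\
Schatten, $1\leq r\leq2$&$n^{1/r-1/2}p^{-1/2}$&$n^{2/r-1}$\\
sum of $k$ largest singular values&$\max[1,\sqrt n/k]\min[k/p,\sqrt{k/p}]$&$\max[k,\sqrt n]$\\\hline
\end{tabular}
\end{center}

\paragraph{The role of the aggregating function.} For the spectral norm, allowing all absolute norms brings no further gain, while restricting $\theta$ to the maximum loses the gain entirely.

\begin{corollary}\label{cor2} {\rm(i)} The smallest dimension of a space with 1-unconditional basis containing a 2-isomorphic copy of $(\bR^{n\times n},\|\cdot\|_{2,2})$ is $\exp\{\Theta(\sqrt n)\}$.

{\rm(ii)} If $\mfe^2$ is the maximum of $K$ positive semidefinite quadratic forms and $\mfe\leq\|\cdot\|_{2,2}\leq D\mfe$ on $\bR^{n\times n}$, then $D^2\geq c_2n/\ln(K+1)$.
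\end{corollary}
The lower bounds in this corollary follow from classical arguments and are included for comparison.

\appendix
\section{Appendix}
All upper bounds rest on Lemmas \ref{lemsup} and \ref{lemcone}, and the lower bounds start from Lemma \ref{lemlift}; see Section \ref{sec:tech}. We also use three standard facts \cite{Jan97,Pis89}. Let $\zeta$ be a standard Gaussian vector and $q\geq2$. For a linear map $S$ and a polynomial $f$ of degree $m$, both with values in a Euclidean space,
\begin{gather}
\|S\zeta\|_{L_q}\leq\sqrt q\,|S|,\qquad\|S\zeta\|_{L_q}\leq|S|+O(1)\sqrt q\,\|S\|_{2,2},\label{G1}\\
\|f(\zeta)\|_{L_q}\leq(q-1)^{m/2}\|f(\zeta)\|_{L_2}.\label{G2}
\end{gather}
The third is Sudakov's inequality: if $a_1,\dots,a_M$ are at pairwise Euclidean distances at least $R$, then $R\sqrt{\ln M}\leq O(1)\bE\max_ia_i^T\zeta$.

\subsection{Proof of Theorem \ref{thm1}}
\subsubsection{Upper bound}
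\step1 Choose coordinates in which the unit Euclidean ball is the minimum volume ellipsoid containing the unit ball of $\|\cdot\|$. By John's theorem, $|x|\leq\|x\|\leq\sqrt n|x|$, and $I=\sum_j\lambda_jx_jx_j^T$ with $\lambda_j\geq0$, $\sum_j\lambda_j=n$, $\|x_j\|=|x_j|=1$. Thus $\zeta$ is distributed as $\sum_j\sqrt{\lambda_j}g_jx_j$ with independent standard Gaussian $g_j$. Adding these terms one at a time and using (\ref{smooth}), we get
\[
\bE\|\zeta\|^2\leq T^2n,\qquad T^2:=\varsigma^4\varkappa.
\]
Let $B_*$ be the unit ball of the conjugate norm, and let $p=\frac14\ln K\in[1,n]$. There is a set ${\cal A}\subset B_*$ of at most $e^p$ points such that every point of $B_*$ is within Euclidean distance $R$ of ${\cal A}$, where
\[
R^2=O(1)\,n\min[T^2/p,1],\qquad R\geq1.
\]
Indeed, when $T^2<p$, take a maximal $R$-separated subset of $B_*$ and apply Sudakov's inequality. Otherwise take ${\cal A}=\{0\}$.

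\step2 Put $\delta^2=(R^2+1)/p$. Given $f\in B_*$, select $a\in{\cal A}$ with $|f-a|\leq R$. The vector $b=\delta^{-1}[f-a;1]\in\bR^{n+1}$ satisfies $|b|^2\leq p$. Consider the form
\[
Q_f(x)=\delta^2[x;a^Tx]^T(I+bb^T)[x;a^Tx]=(f^Tx)^2+\delta^2\left(|x|^2+(a^Tx)^2\right).
\]
By Lemma \ref{lemcone} in dimension $n+1$, all $Q_f$ lie in the cone generated by the forms $(w_i^T[x;a^Tx])^2$, $a\in{\cal A}$. There are at most $n^{O(1)}e^{3p/2}$ generators, which is at most $K$ when $c_0$ is large. Moreover,
\[
\|x\|^2\leq\sup_{f\in B_*}Q_f(x)\leq(1+2\delta^2)\|x\|^2.
\]
By Lemma \ref{lemsup}, $D_K^2\leq1+4R^2/p$, which is (i).\qed

\subsubsection{Lower bound}
The example is a random norm in the spirit of Gluskin \cite{Glu81}. For $\varkappa<60$ the claim holds trivially for the Euclidean norm, so let $r=\varkappa/30\geq2$. Put
\[
s=n^2,\quad M=sK+1,\quad t=8\ln M+3,\quad\gamma=s^{-1/r},\quad\alpha=\min[1,\sqrt{r/t}].
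\]

\step1 We claim that there exist $\epsilon_1,\dots,\epsilon_M\in\{-1,1\}^n$ such that
\begin{equation}\label{few}
\#\{i:\epsilon_i^TQ\epsilon_i\geq t\,\Tr Q\}<s\quad\hbox{for every nonzero }Q\succeq0.
\end{equation}
Draw them independently and uniformly. For fixed $Q\succeq0$ with $\Tr Q=1$, convexity and comparison with Gaussian moments give $\bE\exp\{\epsilon_i^TQ\epsilon_i/4\}\leq\sqrt2$. Hence $\Prob\{\epsilon_i^TQ\epsilon_i\geq t-1\}\leq M^{-2}$, and this inequality holds for $s$ or more indices with probability at most $M^{-s}$. The set of these $Q$ has a $1/n$-net in the Frobenius norm of cardinality at most $(3n)^s<M^s$. Moving $Q$ to the nearest point of the net changes $\epsilon_i^TQ\epsilon_i$ by at most 1, so the union bound proves the claim.

Let $A$ be the matrix with rows $\alpha\epsilon_i^T$, let $A_I$ be its submatrix with rows indexed by $I$, and set
\[
\|x\|=\max\Big[|x|,\ \gamma\max_{\#I\leq s}\|A_Ix\|_r\Big].
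\]
The basis vectors have norm 1, while $\|\epsilon_i\|\geq\gamma\alpha n$.

\step2 Let $\mfe\leq\|\cdot\|$ be $K$-ellitopic. Apply Lemma \ref{lemlift} to a random basis vector, for which $\nu=n^{-1/2}$. By (\ref{few}) and $M>sK$, some $i$ satisfies $\epsilon_i^TQ_k\epsilon_i\leq t\,\Tr Q_k$ for all $k$. Then $\mfe(\epsilon_i)\leq\sqrt{tn}$, and therefore
\begin{equation}\label{low1}
D_K^2(\|\cdot\|)\geq\frac{\gamma^2\alpha^2n}{t}=n^{-4/r}\,\frac{n\min[r,t]}{t^2}.
\end{equation}

\step3 It remains to smooth $\|\cdot\|$. This is possible because only few rows of $A$ matter at any given point. Namely, by (\ref{few}) with $Q=xx^T$, for $x\neq0$ the set
\[
I(x)=\{i:|[Ax]_i|\geq\sqrt r|x|\}
\]
has fewer than $s$ elements. With $\mathrm{dist}_r$ the distance in $\|\cdot\|_r$, define
\[
F(x,\lambda)=\lambda^2+(2\sqrt r|x|-\lambda)_+^2+\gamma^2\,\mathrm{dist}_r^2\big(Ax,[-\lambda,\lambda]^M\big),\qquad\Psi(x)=\min_{\lambda\geq0}F(x,\lambda).
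\]
The function $F$ is jointly convex, so $\Psi$ is convex, even, and homogeneous of degree 2. For $\#I\leq s$ we have
\[
|x|\leq\lambda+(2\sqrt r|x|-\lambda)_+,\qquad\gamma\|A_Ix\|_r\leq\lambda+\gamma\,\mathrm{dist}_r\big(Ax,[-\lambda,\lambda]^M\big),
\]
whence $\|x\|^2\leq2\Psi(x)$.

Write $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$. If $f=\min_zf_z$ and the minimum at $x$ is attained by $f_z$, then $\Delta_hf(x)\leq\Delta_hf_z(x)$. In particular, the squared $\|\cdot\|_r$-distance to a closed set has $\Delta_h\leq2(r-1)\|h\|_r^2$.

Fix $x\neq0$ and a minimizer $\lambda$ of $F(x,\cdot)$. Since $F(x,\cdot)$ strictly decreases on $[0,\sqrt r|x|]$, we have $\lambda\geq\sqrt r|x|$. Hence near $x$ the third term of $F(\cdot,\lambda)$ involves only the rows in $I(x)$. The second term is the squared Euclidean distance from $2\sqrt r\,x$ to a ball. Consequently, for all small enough $h$,
\begin{equation}\label{second}
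\Delta_h\Psi(x)\leq8r|h|^2+2(r-1)\gamma^2\|A_{I(x)}h\|_r^2\leq10r\|h\|^2.
\end{equation}
A continuous function on the line whose second differences at each point are nonpositive for all small enough steps is concave. Thus $\tau\mapsto\Psi(x+\tau h)-5r\tau^2\|h\|^2$ is concave whenever the line $x+\bR h$ misses the origin. By continuity, $\Delta_h\Psi(x)\leq10r\|h\|^2$ for all $x,h$.

\step4 Set $\Phi(x)=\min_z\{\Psi(x-z)+\|z\|^2\}$ (cf.\ the renorming in \cite[Lemma 3]{JN08}). Then $\Phi$ is the square of a norm, $\frac13\|x\|^2\leq\Phi(x)\leq\|x\|^2$, and
\[
\Delta_h\Phi(x)\leq10r\|h\|^2\leq30r\,\Phi(h).
\]
A convex function with this property is differentiable, hence continuously differentiable. By convexity, $\Phi(x+h)-\Phi(x)-h^T\nabla\Phi(x)\leq\Delta_h\Phi(x)$. So $\Phi^{1/2}$ is $\varkappa$-smooth, and $D_K^2(\Phi^{1/2})\geq\frac13D_K^2(\|\cdot\|)$. Since $\ln K\leq t\leq O(1)\ln K$, (ii) follows from (\ref{low1}).\qed

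\subsection{Proof of Theorem \ref{thm2}}
\subsubsection{Upper bound}
By Lemma \ref{lemcone}, whenever $|a|^2,|b|^2\leq p$, the form
\begin{equation}\label{Qab}
Q_{a,b}(X)=\Tr\big((I+aa^T)X(I+bb^T)X^T\big)=|X|^2+|X^Ta|^2+|Xb|^2+(a^TXb)^2
\end{equation}
is a nonnegative combination of at most $(2np)^{O(1)}e^p$ fixed forms $(w_i^TXw_j)^2$. Its maximum over $a,b$ is attained at multiples of the leading singular vectors and equals $|X|^2+p(p+2)\|X\|_{2,2}^2$. Now (i) follows from Lemma \ref{lemsup}.

Since $\|X\|_{2,2}^2\leq|X|^2\leq n\|X\|_{2,2}^2$, the squared distortion of this approximation is at most
\begin{equation}\label{dist2}
1+(n-1)/(p+1)^2.
\end{equation}
When $\ln K/\ln n\to\infty$, we can take $p=(1-o(1))\ln K$. This gives the upper bound in (ii).

\subsubsection{Lower bound}\label{sec:low2}
Passing to subsequences, we may assume that $\ln K/\sqrt n$ has a limit in $[0,\infty]$. An infinite limit requires no proof. Let $\mfe\leq\|\cdot\|_{2,2}\leq D\mfe$, with $\mfe$ given by (\ref{ell}). Let $U$ be a Haar distributed orthogonal matrix, and let $u,v$ be independent and uniform on the unit sphere.

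\step1 {\sl The case $\ln K=o(\sqrt n)$.} For $B\succeq0$ we have $\bE(nu^TBu)^j\leq(2j-1)!!\,(\Tr B)^j$, by convexity and the rank one case. Let $Q\succeq0$ be a form on $\bR^{n\times n}$ of trace 1, and let $Z=nQ^{1/2}(uv^T)$. Applying the last bound in $u$ and then in $v$ gives $\bE Z^{2j}\leq((2j-1)!!)^2\leq(2j)!$. Hence $\bE\cosh(\lambda Z)\leq(1-\lambda^2)^{-1}$ for $0<\lambda<1$. By the union bound, for any $K$ forms $Q_k\succeq0$ there are unit vectors $u,v$ with
\begin{equation}\label{rankone}
Q_k(uv^T)\leq(1+o(1))\frac{\ln^2K}{n^2}\,\Tr Q_k,\qquad k\leq K,
\end{equation}
where $o(1)\to0$ as $K\to\infty$. Lemma \ref{lemlift} with $\xi=U$ and $\nu=n^{-1/2}$ yields $\mfe(uv^T)\leq(1+o(1))\ln K/\sqrt n$. This settles the case.

\step2 When the limit is finite and positive, we combine two preimages of $uv^T$ under $P$. One is the average of preimages of the matrices $U$ with $Uv=u$. The other plays the role of a derivative of this average. We describe both through spherical harmonics (see \cite[Chapter IV]{SW71}).

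Let $Y_{di}$, $i\leq N_d$, be an orthonormal basis of spherical harmonics of degree $d$. The dimension $N_d$ is nondecreasing in $d$, satisfies $N_d\geq\binom{n+d-2}{d}\geq(n/(2d))^d$ for $d\geq1$, and $N_d/n^d\to1/d!$ as $n\to\infty$. Let $\mu_n$ be the law of $\sqrt n\,u_1$. Its density converges to the standard Gaussian density and is at most $O(1)$ times the latter. Hence its orthonormal polynomials $h_{d,n}$ converge coefficientwise to $H_d/\sqrt{d!}$, where $H_d$ are the monic Hermite polynomials.

For a bounded Borel function $g(U)$ with values in a Euclidean space, put
\[
\bar g(u,v)=\bE\{g(U)\,|\,Uv=u\},\qquad g_d(u,v)=\sqrt{N_d}\;\bE_U\left\{g(U)\,h_{d,n}(\sqrt n\,u^TUv)\right\}.
\]
By the addition formula, $g_d(u,v)=\sum_iY_{di}(u)\,\bE_U\{g(U)Y_{di}(Uv)\}$, which is the degree $d$ component of $\bar g(\cdot,v)$. Write $Y_{di}(Uv)=\sum_j\pi^d_{ij}(U)Y_{dj}(v)$. By Schur's relations, the functions $\sqrt{N_d}\pi^d_{ij}$ are orthonormal. Thus $g_d$ is a spherical harmonic of degree $d$ in each argument, and
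\begin{equation}\label{bessel}
\bar g=\sum_dg_d\ \hbox{ in }L_2,\qquad\sum_dN_d\|g_d\|_{L_2}^2\leq\|g\|_{L_2}^2.
\end{equation}

\begin{lemma}\label{lemshift} Given $c>c'>0$ and $\varepsilon>0$, there exist $d_0\geq1$ and $n_0$ with the following property. Set $\Lambda g=\sum_{d\leq d_0}(1+d/c^2)g_d$. If $n\geq n_0$ and $\|g\|_{L_2}\leq1$, then with probability at least $1-e^{-c'\sqrt n}$ over $(u,v)$ there exist $\tau\in[0,c]$ and unit vectors $\hat u,\hat v$ such that
\[
|\bar g(u,v)-\bE_U\{g\rho\}|\leq\varepsilon,\qquad|\Lambda g(u,v)-\bE_U\{g\rho\phi\}|\leq\varepsilon,
\]
where $\ell=\sqrt n\,\hat u^TU\hat v$, $\rho=\exp\{\tau\ell-\tau^2/2\}$, and $\phi=1+c^{-2}\tau(\ell-\tau)$.
\end{lemma}
The proof is given in Section \ref{sec:shift}.

\step3 Fix $c>c'>\lim\ln K/\sqrt n$ and $\varepsilon>0$. By the properties of $\mu_n$, uniformly in $\tau\in[0,c]$, we have $\|\rho\phi\|_{L_4}\leq C(c)$ and
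\[
\bE\{\rho\phi^2\}=1+c^{-4}\tau^2+o(1)\leq1+c^{-2}+o(1).
\]
Choose $R$ such that $C(c)R^{-1/2}\leq\varepsilon$, and take $d_0$ from Lemma \ref{lemshift} for the accuracy $\varepsilon/(1+R)$.

Let $f(U)$ be a bounded vector-valued function with $\|f\|_{L_2}=1$, and let $\chi$ be the indicator of $\{|f|\leq R\}$, so that $\bE(1-\chi)\leq R^{-2}$. Apply the lemma to $g=[f;|f|^2\chi]/(1+R)$. For large $n$, with probability at least $1-e^{-c'\sqrt n}$, H\"older's inequality gives
\begin{align*}
|\Lambda f(u,v)|&\leq\bE^{1/2}\{|f|^2\chi\rho\}\,\bE^{1/2}\{\rho\phi^2\}+\|f\|_{L_2}\|\rho\phi\|_{L_4}\|1-\chi\|_{L_4}+\varepsilon\\
&\leq\left(\bE\{|f|^2\,|\,Uv=u\}+\varepsilon\right)^{1/2}(1+c^{-2}+\varepsilon)^{1/2}+2\varepsilon.
\end{align*}
By the Cauchy inequality and homogeneity, for every bounded $f$ we have, with the same probability,
\begin{equation}\label{key}
|\Lambda f(u,v)|^2\leq(1+c^{-2}+3\varepsilon)\left(\bE\{|f|^2\,|\,Uv=u\}+3\varepsilon\,\bE|f|^2\right).
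\end{equation}

\step4 As in the proof of Lemma \ref{lemlift}, select a bounded Borel $y(U)$ with $Py(U)=U$ and $\theta(T[y(U)])\leq1$. Since $K<e^{c'\sqrt n}$ for large $n$, some pair $(u,v)$ satisfies (\ref{key}) for all functions $f=T_k^{1/2}y$ simultaneously. By convexity and monotonicity of $\theta$, the vector $z=\Lambda y(u,v)$ satisfies
\[
\theta(T[z])\leq(1+c^{-2}+3\varepsilon)(1+3\varepsilon).
\]
For $g(U)=U$ we have $g_1(u,v)=uv^T$, and the other $g_d$ vanish by Schur's relations. Hence $Pz=(1+c^{-2})uv^T$, and
\[
(1+c^{-2})^2\leq D^2(1+c^{-2}+3\varepsilon)(1+3\varepsilon).
\]
Let $n\to\infty$, then $\varepsilon\to0$, and finally $c\to\lim\ln K/\sqrt n$. This proves (ii).\qed

\subsubsection{Proof of Lemma \ref{lemshift}}\label{sec:shift}
Call an event {\sl negligible} if its probability is $o(e^{-c'\sqrt n})$ uniformly in $g$. Extend $g_d$ to a polynomial homogeneous of degree $d$ in each argument. Let $\zeta,\eta$ be independent standard Gaussian vectors. For any $f$ with this homogeneity and $q\geq2$,
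\begin{equation}\label{transfer}
\|f(u,v)\|_{L_q}\leq\frac{\|f(\zeta,\eta)\|_{L_q}}{\bE|\zeta|^{2d}},\quad\hbox{with equality for $q=2$}.
\end{equation}

\step1 {\sl High degrees.} By (\ref{G2}), (\ref{bessel}) and (\ref{transfer}), $\|g_d\|_{L_q}\leq q^dN_d^{-1/2}$. Let $d_1=\lceil\sqrt n\rceil$ and $b=c+4$. For $1\leq d\leq d_1$, take $q=b\sqrt n/d\geq2$. By Markov's inequality, outside an event of probability $e^{-dq}=e^{-b\sqrt n}$,
\[
|g_d(u,v)|\leq(eq)^dN_d^{-1/2}\leq\big(eb\sqrt{2/d}\big)^d.
\]
These bounds are summable in $d$. Next, (\ref{bessel}) gives $\|\sum_{d>d_1}g_d\|_{L_2}^2\leq1/N_{d_1}$, and $\ln N_{d_1}/\sqrt n\to\infty$. Thus for every large enough fixed $d_0$, outside a negligible event,
\begin{equation}\label{tail}
\Big|\bar g-\sum_{d\leq d_0}g_d\Big|\leq\varepsilon/3.
\end{equation}

\step2 {\sl Low degrees depend essentially on a small subspace.} In this step, $C$ denotes constants depending only on $d_0$, and $q=\sqrt n$. For $1\leq d\leq d_0$, write $g_d(u,v)=B_d(u,\dots,u,v,\dots,v)$, where the vector-valued $2d$-linear form $B_d$ is symmetric and traceless in each group of $d$ arguments. Then $\|g_d(\zeta,\eta)\|_{L_2}=d!\,|B_d|$, so (\ref{bessel}) and (\ref{transfer}) give $|B_d|\leq Cn^{d/2}$.

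Singling out one argument turns $B_d$ into a linear map on $\bR^n$ with Frobenius norm $|B_d|$; call it a {\sl flattening}. Let $E$ be spanned by the first basis vector and by the right singular vectors with singular values above $n^{-1/8}|B_d|$ of all flattenings of all $B_d$, $d\leq d_0$. Then $1\leq\dim E\leq Cn^{1/4}$. Let $\Pi$ be the orthoprojector onto $E$. We claim that
\begin{equation}\label{proj}
\|g_d(u,v)-g_d(\Pi u,\Pi v)\|_{L_q}\leq Cn^{-1/8}.
\end{equation}

For a $2d$-linear form $B$, define its Wick polynomial by
\[
W[B](\zeta,\eta)=\bE_{\zeta',\eta'}B(\zeta+\mathrm i\zeta',\dots,\zeta+\mathrm i\zeta',\eta+\mathrm i\eta',\dots,\eta+\mathrm i\eta'),
\]
with $\zeta',\eta'$ independent standard Gaussian vectors. Since $B_d$ is traceless, $W[B_d]=g_d$. Represent $\zeta=d^{-1/2}\sum_{j\leq d}\zeta_j$ and $\eta=d^{-1/2}\sum_{j\leq d}\eta_j$ with independent standard Gaussian summands. Given $\zeta$, the vectors $\sqrt d\,\zeta_j$ are jointly Gaussian with means $\zeta$ and cross-covariances $-I$, and similarly for $\eta$. Wick's formula therefore gives the usual decoupling identity
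\begin{equation}\label{decouple}
W[B](\zeta,\eta)=d^d\,\bE\{B(\zeta_1,\dots,\zeta_d,\eta_1,\dots,\eta_d)\,|\,\zeta,\eta\}.
\end{equation}

Let $B_d^\Pi$ be $B_d$ with $\Pi$ applied to all arguments. By telescoping, $B_d-B_d^\Pi$ is a sum of $2d$ forms of Frobenius norm at most $|B_d|$, each having a flattening of spectral norm at most $n^{-1/8}|B_d|$. For each of them, use (\ref{decouple}), apply the first bound of (\ref{G1}) successively in the other $2d-1$ arguments, and apply the second bound in the distinguished argument. (This is an elementary case of Lata{\l}a's estimates \cite{Lat06}.) We obtain
\[
\|W[B_d-B_d^\Pi]\|_{L_q}\leq Cq^{d-1/2}(1+n^{-1/8}\sqrt q)|B_d|\leq Cn^{d-1/8}.
\]
Next, expand $W[B_d^\Pi](\zeta,\eta)-g_d(\Pi\zeta,\Pi\eta)$ by multilinearity. Every term has at least one argument $\Pi\zeta'$ or $\Pi\eta'$. We have $\|\Pi\zeta'\|_{L_{2d}}\leq Cn^{1/8}$ and $\|\Pi\zeta\|_{L_{2dq}}\leq Cn^{1/4}$ by (\ref{G1}), and likewise for $\eta',\eta$. So the $L_q$-norm of this difference is at most $C|B_d|n^{1/8}n^{(2d-1)/4}\leq Cn^{d-1/8}$. Adding the two bounds and using (\ref{transfer}) with $\bE|\zeta|^{2d}\geq n^d$, we get (\ref{proj}).

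By Markov's inequality, outside a negligible event,
\begin{equation}\label{proj2}
|g_d(u,v)-g_d(\Pi u,\Pi v)|\leq n^{-1/16},\qquad d\leq d_0.
\end{equation}

\step3 {\sl Summation.} Put $\hat u=\Pi u/|\Pi u|$, $\hat v=\Pi v/|\Pi v|$, and $\tau=\sqrt n\,|\Pi u||\Pi v|$. The moments of $n|\Pi u|^2$ do not exceed those of $|\Pi\zeta|^2$, and $\sqrt n\,\tau\leq\frac n2(|\Pi u|^2+|\Pi v|^2)$. Hence for $0<\lambda<1$,
\[
\Prob\{\tau>c\}\leq(1-\lambda)^{-\dim E}e^{-\lambda c\sqrt n}.
\]
Taking $\lambda>c'/c$, we see that this event is negligible. By homogeneity,
\[
g_d(\Pi u,\Pi v)=\bE_U\left\{g\,\tau^d\sqrt{N_d/n^d}\,h_{d,n}(\ell)\right\},
\]
where $\ell$ has law $\mu_n$ and $\sqrt{N_d/n^d}\,h_{d,n}\to H_d/d!$. Finally, the series
\[
\sum_d\frac{\tau^dH_d(x)}{d!}=e^{\tau x-\tau^2/2},\qquad\sum_d\Big(1+\frac d{c^2}\Big)\frac{\tau^dH_d(x)}{d!}=e^{\tau x-\tau^2/2}\Big(1+\frac{\tau(x-\tau)}{c^2}\Big)
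\]
converge in Gaussian $L_2$, and thus in $L_2(\mu_n)$, uniformly in $\tau\in[0,c]$ and $n$. Choose $d_0$ so large that (\ref{tail}) applies and both remainders have $L_2(\mu_n)$-norm at most $\varepsilon/3$. For large $n$, the lemma now follows from (\ref{tail}), (\ref{proj2}) and the Cauchy inequality.\qed

\subsection{Proof of Theorem \ref{thm3}}
Normalize the norm by $\max_Y|Y|/\|Y\|=1$. Note that $\Gamma(p)\leq\Gamma(p')\leq(p/p')\Gamma(p)$ for $p'\leq p$.

\step1 {\sl Upper bound.} Let $p=\lfloor\frac14\ln K\rfloor$ and $D=\max[1,\Gamma(p)]$. Take $C$ of conjugate norm $\|C\|_*\leq1/D$, with singular value decomposition $C=\sum_j\gamma_ju_jv_j^T$, $\gamma_1\geq\gamma_2\geq\dots$. By the definition of $\Gamma$,
\[
\langle C,X\rangle\leq\max\big[\sqrt p\,|X|,\ p\|X\|_{2,2}\big]\quad\forall X.
\]
Split $C=C_1+C_2$, where $C_1$ consists of the terms with $j\leq p$. The choice $X=\sum_{j\leq p}u_jv_j^T$ gives $\sum_{j\leq p}\gamma_j\leq p$, and hence $\|C_2\|_{2,2}\leq1$. The choice $X=C_2$ then gives $|C_2|^2\leq p$.

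With independent random signs $\epsilon_j$, put $a=\sum_{j\leq p}\epsilon_j\sqrt{\gamma_j}u_j$ and $b=\sum_{j\leq p}\epsilon_j\sqrt{\gamma_j}v_j$. Then $|a|^2,|b|^2\leq p$ and $\bE\,a^TXb=\langle C_1,X\rangle$. Using (\ref{Qab}), define
\[
Q_C(X)=\bE Q_{a,b}(X)+|X|^2+\langle C_2,X\rangle^2.
\]
By Lemma \ref{lemcone} in dimensions $n$ and $n^2$, all $Q_C$ lie in a cone generated by $(2np)^{O(1)}e^p\leq K$ rank one forms. Also,
\[
Q_C(X)\geq\langle C_1,X\rangle^2+\langle C_2,X\rangle^2\geq\tfrac12\langle C,X\rangle^2,
\]
so $\sup_CQ_C(X)\geq\|X\|^2/(2D^2)$.

For the opposite bound, let $\|X\|\leq1$, and let $\sigma_1\geq\sigma_2\geq\dots$ be the singular values of $X$. Then $\sigma_1\leq|X|\leq1$, and unitary invariance gives $\sum_j\gamma_j\sigma_j\leq1$. By von Neumann's trace inequality, $|\langle C_1,X\rangle|\leq1$, $|\langle C_2,X\rangle|\leq1$, and both $\bE|X^Ta|^2$ and $\bE|Xb|^2$ are at most $\sum_j\gamma_j\sigma_j^2\leq\sigma_1$. Finally,
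\[
\mathrm{Var}(a^TXb)\leq2\sum_{i,j\leq p}\gamma_i\gamma_j(u_i^TXv_j)^2\leq2\gamma_1\bE|X^Ta|^2\leq2\gamma_1\sigma_1\leq2.
\]
Thus $Q_C(X)\leq8$, and Lemma \ref{lemsup} gives $D_K\leq4D$.

\step2 {\sl Lower bound.} Let $p=\ln K$, $|X|\leq p^{-1/2}$ and $\|X\|_{2,2}\leq p^{-1}$. We compare Haar and Gaussian matrices as in \cite{MP81}. Let $G,G'$ be independent standard Gaussian $n\times n$ matrices, with orthogonal polar factors $U,V$. These factors are Haar distributed and independent of the positive factors. Moreover, $\bE(G^TG)^{1/2}=\beta I$ with $\beta^2\geq n/3$; this follows from H\"older's inequality, $\bE\Tr(G^TG)=n^2$, and $\bE\Tr(G^TG)^2\leq3n^3$. Hence $\bE\{GXG'^T\,|\,U,V\}=\beta^2UXV^T$.

For $|A|=1$, the bilinear form $\langle A,GXG'^T\rangle$ in $(G,G')$ has matrix $A\otimes X$. By Jensen's inequality and (\ref{G1}),
\[
\|\langle A,UXV^T\rangle\|_{L_p}\leq\frac3n\sqrt p\left(|X|+O(1)\sqrt p\,\|X\|_{2,2}\right)\leq\frac{O(1)}n.
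\]
By convexity, $\|Q^{1/2}(UXV^T)\|_{L_p}\leq O(1)\sqrt{\Tr Q}/n$ for every form $Q\succeq0$. Since $K3^{-p}<1$, for any $K$ such forms there exist $U,V$ with $Q_k(UXV^T)\leq O(1)n^{-2}\Tr Q_k$ for all $k$.

Now let $\mfe\leq\|\cdot\|$ be $K$-ellitopic. Take $Y$ with $\|Y\|=|Y|=1$, and apply Lemma \ref{lemlift} to a random two-sided rotation of $Y$, for which $\nu=1/n$. We find $U,V$ with $\mfe(UXV^T)\leq O(1)$, while $\|UXV^T\|=\|X\|$. Maximizing over $X$ gives $\Gamma(p)\leq O(1)D_K$.\qed

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}
{\sl Corollary \ref{cor1}.} Replace the spectral norm in every block with the norm of Theorem \ref{thm2}(i). A superposition of aggregating functions is an aggregating function. Two-sided bounds between norms survive both aggregation and factorization, so (\ref{dist2}) gives the upper bound. For the last claim, the spectral norm on $\bR^{n\times n}$ is spectratopic with $L=1$ and $d=2n$, and Theorem \ref{thm2}(ii) applies.\qed

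\medskip\noindent{\sl Corollary \ref{cor2}.} (i) The upper bound is contained in Theorem \ref{thm2}. Conversely, let $\mfe(X)=\vartheta(\langle A_1,X\rangle,\dots,\langle A_K,X\rangle)\leq\|X\|_{2,2}$, where $\vartheta$ is an absolute norm. By Jensen's inequality,
\[
\vartheta(|A_1|,\dots,|A_K|)\leq\sqrt{\pi/2}\;\bE\|G\|_{2,2}\leq O(1)\sqrt n.
\]
By (\ref{rankone}) with $Q_k=\langle A_k,\cdot\rangle^2$, some unit $u,v$ satisfy $\mfe(uv^T)\leq O(1)\ln K/\sqrt n$.

(ii) Let $\mfe^2=\max_kQ_k$. Each function $Q_k^{1/2}(uv^T)$ is 1-Lipschitz in $u$ and in $v$, and $\bE Q_k(uv^T)=\bE Q_k(U)/n\leq1/n$. Concentration on the product of two spheres and the union bound give $u,v$ with $\mfe^2(uv^T)\leq O(1)\ln(K+1)/n$.\qed

\subsection{Technical lemmas}\label{sec:tech}
\begin{lemma}\label{lemsup} Let the square of a norm $\mfe$ be the supremum of a family of nonnegative combinations of $K$ fixed forms $T_k\succeq0$. Then $\mfe$ is basic $K$-ellitopic.
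\end{lemma}
{\bf Proof.} Discard the zero forms. The set ${\cal W}=\{w\geq0:w^TT[x]\leq\mfe^2(x)\ \forall x\}$ is compact and contains a positive vector. Hence $\theta(t)=\max_{w\in{\cal W}}w^Tt$ is an aggregating function, and $\theta(T[x])=\mfe^2(x)$.\qed

\medskip
The next lemma is an exact conic counterpart of the random list used in \cite{Raz99}. For $p$ proportional to $n$, and without the sharp exponent, it corresponds to the approximation of the set of quantum states in \cite{AS17}.

\begin{lemma}\label{lemcone} For every $n\geq2$ and $p\geq1$ there exist at most $(2np)^{O(1)}e^{p/2}$ unit vectors $w_i\in\bR^n$ such that every matrix $I+bb^T$ with $|b|^2\leq p$ is a nonnegative combination of the matrices $w_iw_i^T$.
\end{lemma}
{\bf Proof.} {\bf1$^o$.} Define $a\in(0,1)$ by $(n-1)a^2/(1-a^2)=p+2$. Let $w$ be uniform on the unit sphere. For a unit vector $u$, the cap $\{w^Tu\geq a\}$ has probability
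\[
\pi_0\geq\frac{(1-a^2)^{(n-1)/2}}{2n}\geq\frac{e^{-(p+2)/2}}{2n},
\]
as is seen by comparing its area with that of its base. By symmetry,
\[
A_u:=\bE\{ww^T\,|\,w^Tu\geq a\}=\frac{I+\bar puu^T}{n+\bar p}
\]
for some $\bar p$, and $u^TA_uu\geq a^2$ implies $\bar p\geq p+1$.

Put $\delta=(2n+p)^{-2}$ and draw independent copies $w_1,\dots,w_M$ of $w$. By Bernstein's inequality, a given entry of
\[
\frac1{M\pi_0}\sum_{i:\,w_i^Tu\geq a}w_iw_i^T-A_u
\]
exceeds $\delta/(2n)$ in magnitude with probability at most $2\exp\{-M\pi_0\delta^2/(O(1)n^2)\}$. Take the union bound over the entries and over a $\delta/4$-net of the sphere with at most $(12/\delta)^n$ points, and use $|A_u-A_{u'}|\leq2|u-u'|$. For some $M\leq(2np)^{O(1)}e^{p/2}$ we obtain vectors $w_i$ such that every $A_u$ is within Frobenius distance $\delta$ of the cone ${\cal C}$ generated by the $w_iw_i^T$.

\step2 The cone ${\cal C}$ is closed. It therefore suffices to show that $\Tr Q+b^TQb\geq0$ whenever $Q$ lies in the dual cone, $|Q|=1$, and $|b|^2\leq p$. This is clear for $Q\succeq0$. Otherwise, let $-\lambda<0$ be the least eigenvalue of $Q$, with unit eigenvector $u$. We need $\Tr Q\geq p\lambda$.

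If $\lambda\leq(2n+p)^{-1}$, then $\Tr Q\geq1-2n\lambda\geq p\lambda$, since the magnitudes of the eigenvalues sum to at least 1. If $\lambda>(2n+p)^{-1}$, then $\lambda\geq(n+p+1)\delta$, and the inequality $\Tr(QA_u)\geq-\delta$ gives
\[
\Tr Q\geq\bar p(\lambda-\delta)-n\delta\geq(p+1)(\lambda-\delta)-n\delta\geq p\lambda.\tag*{$\Box$}
\]

\begin{lemma}\label{lemlift} Let $\mfe$ be $K$-ellitopic, and let $\xi$ be a random vector with $\mfe(\xi)\leq1$ and $\bE\xi\xi^T=\nu^2I$, $\nu>0$. There exist $Q_1,\dots,Q_K\succeq0$ such that for all $x$ and $t\geq0$,
\[
x^TQ_kx\leq t\,\Tr Q_k\ \ \forall k\quad\Longrightarrow\quad\mfe(x)\leq\sqrt t/\nu.
\]
\end{lemma}
{\bf Proof.} In the notation of (\ref{ell}), let $y=y(\xi)$ be the point of least Euclidean norm with $Py=\xi$ and $\theta(T[y])\leq1$. It is a bounded Borel function of $\xi$, and $\theta(\bE T[y])\leq1$ by convexity. Put $J=\nu^{-2}\bE\{y\xi^T\}$ and $Q_k=J^TT_kJ$. Then $PJ=I$. The random variables $\xi_j/\nu$ are orthonormal, so Bessel's inequality gives
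\[
\nu^2\Tr Q_k=\sum_j\big|\bE\{T_k^{1/2}y\,\xi_j/\nu\}\big|^2\leq\bE\,y^TT_ky.
\]
Under the premise, $T[Jx]\leq t\nu^{-2}\bE T[y]$ coordinatewise. Therefore $\mfe^2(x)\leq\theta(T[Jx])\leq t/\nu^2$.\qed

\end{document}
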